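# Linear-Size Spectral Sparsifiers with Constant Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that maps every weighted graph on $n$ vertices to a $(1\pm\eta)$ spectral sparsifier with $O(n/\eta^2)$ edges and has the following stability property. If one edge is inserted, deleted or reweighted, and the algorithm is rerun with the same random seed, then the expected number of edges of the sparsifier that change is bounded by a constant depending only on $\eta$. To our knowledge, no sensitivity bound sublinear in $n$ was known for sparsifiers of linear size. It follows that sparsifiers of optimal size can be maintained under insertions and deletions with constant expected recourse, in a history-independent way. We also show that this stability cannot be strengthened to joint differential privacy, which requires $\Omega(n\log n/\epsilon)$ edges.

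## 1 Introduction

Suppose that an analyst stores a large social graph in the form of a small reweighted subgraph with nearly the same cuts. Two users then ask for the link between them to be erased. Ideally, the new summary should be exactly the one that would have been computed had the link never existed. It should also be almost the same as the old summary, so that one request does not disturb everybody else.

We work with spectral approximation, which implies approximation of all cuts. Let $L_G$ denote the Laplacian of a weighted graph $G$. A reweighted subgraph $H$ is an *$\eta$-sparsifier* of $G$ if
$$(1-\eta)L_G\preceq L_H\preceq(1+\eta)L_G .$$
The *leverage* $\ell_G(e)\le 1$ of an edge is its weight times its effective resistance. Sampling edges independently according to their leverages gives a sparsifier with $O(n\log n/\eta^2)$ edges [15]. Batson, Spielman and Srivastava [3] achieved the optimal size $O(n/\eta^2)$.

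In their work on private synthetic graphs, Eliáš, Kapralov, Kulkarni and Lee [9, Section 2] observe that a regularized form of independent sampling is almost private. If two inputs differ in an edge $e$, the samples have nearly the same distribution once $e$ is ignored. Since the edge $e$ itself is exposed, they set subgraphs aside. Their observation suggests a different question. Independent sampling is stable because the edges do not coordinate, and for the same reason it loses a logarithm. In the linear-size constructions, each choice influences all later choices.

*Can a sparsifier of optimal size be as insensitive to a single edge as an independent sample?*

The answer depends on how the two outputs are compared. Our main result is positive for the number of edges that change. Write $\operatorname{dist}(H,H')$ for the number of vertex pairs whose weights in $H$ and $H'$ are not identical.

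**Theorem 1.1.** *For every $\eta\in(0,1)$ there are a constant $C(\eta)$ and an algorithm that maps a weighted graph $G$ on $n$ vertices and a random seed $\omega$ to a graph $H(G,\omega)$, such that the following hold.*

1. *With probability one, $H(G,\omega)$ is an $\eta$-sparsifier of $G$ with $O(n/\eta^2)$ edges.*
2. *For every edge $e$ of $G$,*
$$\mathbb E_\omega\operatorname{dist}\big(H(G,\omega),H(G-e,\omega)\big)\le C(\eta)\,\ell_G(e)\le C(\eta).$$

*For fixed $\eta$, the expected running time is polynomial.*

There is no additive error and no restriction on the weights. A change of weight is a deletion followed by an insertion, so it costs at most $2C(\eta)$. Since leverages sum to at most $n-1$, deleting a uniformly random one of the $m$ edges costs at most $C(\eta)n/m$.

The theorem also applies to a graph undergoing any sequence of updates chosen independently of $\omega$. Recomputing $H(G,\omega)$ after each update changes $O_\eta(1)$ edges in expectation, and the current sparsifier does not depend on the history of updates.

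The constant in the size bound is absolute, but $C(\eta)$ is large: our proof gives $\exp\exp(O(\eta^{-3}))$. The first half of the construction gives a different tradeoff.

**Theorem 1.2.** *Theorem 1.1 also holds with $e^{O(1/\eta)}n$ edges and $C(\eta)=e^{O(1/\eta)}$.*

Next we show that the answer is negative if the outputs are compared as in differential privacy. A mechanism that outputs a subgraph $H$ of its input is *$(\epsilon,\delta)$-jointly private* [10] if, for inputs $G,G'$ differing in one edge $e$ and every event $\mathcal E$,
$$\Pr[H(G)-e\in\mathcal E]\le e^\epsilon\Pr[H(G')-e\in\mathcal E]+\delta .$$

**Theorem 1.3.** *Let $n$ be large, $n^{-1/4}\le\epsilon\le1$ and $\delta\le1/n$. Suppose that on every connected unweighted graph, an $(\epsilon,\delta)$-jointly private mechanism outputs, with probability at least $1/2$, a connected spanning subgraph with at most $M$ edges. Then $M=\Omega(n\log n/\epsilon)$.*

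### 1.1 Putting the results in context

Three lines of work are relevant.

The first is private release of cuts. The additive error $\tilde O(\sqrt{mn/\epsilon})$ of [9] has recently been reduced to nearly linear, at the price of a relative error $\gamma$ [8]. Liu and Meng [13] then obtained the optimal bound $\Theta(n\log n/(\epsilon\gamma))$. These mechanisms give full edge privacy, but they incur additive error and their outputs are not subgraphs. Theorem 1.1 concerns true sparsifiers, and it guarantees stability rather than privacy.

The second is sensitivity and recourse. Varma and Yoshida [16] introduced the average sensitivity of graph algorithms. Worst-case and weighted variants appear in [17, 11], and random thresholds and random rounding grids are standard tools in that area. A model for our statement is the history-independent maximal independent set of [6], which changes in one vertex per update in expectation.

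For sparsifiers, independent sampling with the rounding of Section 4.3 has size $O(n\log n/\eta^2)$ and sensitivity $O(\log n/\eta^2)$. The fully dynamic algorithms of [1, 5] have fast updates, which we do not claim, but they keep at least $n\,\mathrm{polylog}\,n$ edges. Without deletions, one can keep linear size by appending new edges and rebuilding periodically. That bound is amortized and the output depends on the history.

The third is linear-size sparsification [3, 2, 12, 14], from which we borrow several tools. Lee and Sun [12] randomized the barrier method of [3], and Cohen, Musco and Pachocki [7] gave an online version. Our Lemma 4.1 is a variant of their analyses. Postponing dangerous variables goes back to Beck's algorithm for the local lemma [4]. Sparsifying by repeated partial colorings is the scheme of Reis and Rothvoss [14]. Our contributions are the comparison of two runs of a barrier process (Lemma 4.2) and the two constructions that use it.

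## 2 Our techniques

Represent the edges by vectors with $\sum_jv_jv_j^\top\preceq I$. We scan them in a fixed order and sample each one without bias. The accumulated error is kept between two barriers that recede at speed $\theta$. If the gap to a barrier is the matrix $B$, then $y=v_j^\top B^{-1}v_j$ measures the danger of sampling edge $j$. We *defer* the edge when $y$ exceeds a threshold.

Now compare two runs on nearly equal inputs. One disagreement perturbs later values of $y$, which causes further disagreements, as in a branching process. Two effects compete. The receding barriers reduce the influence of old disagreements at rate $\theta$. New disagreements appear when a threshold falls between $y$ and $y'$. We draw each threshold log-uniformly from a range of ratio $e^{32/\theta}$, so that the first effect wins.

To prove this, we introduce a third matrix $\bar B$ that dominates the gaps $B$ and $B'$ of both runs, and we track
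$$2\log\det\bar B-\log\det B-\log\det B' .$$
The expected decrease of this potential pays for all disagreements. The argument needs no bound on $\|B^{-1}\|$ and no union bound, so no factor of $\log n$ appears.

Deferred edges are passed to another copy of the process, with a higher sampling rate and slower barriers. Both the deferred set and the disagreement about it shrink faster than the sampling rates grow. This gives Theorem 1.2.

The wide range of thresholds costs a factor $e^{O(1/\theta)}$ in size. To remove it, we use the expensive process only on the eigenspaces where the error is already large. A second barrier, which gives way when pressed, keeps the expected dimension of these eigenspaces an exponentially small fraction of $n$. This barrier is updated only a constant number of times, by Lipschitz maps, so it increases the sensitivity by a constant factor.

## 3 Preliminaries

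### 3.1 Matrices and norms

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the trace norm, $|v|$ for the Euclidean norm, and $\|x\|_0$ for the number of nonzero entries. Recall that $\|XYZ\|_*\le\|X\|\,\|Y\|_*\|Z\|$.

**Proposition 3.1.**

1. *Let $B\succ0$, $y=v^\top B^{-1}v$ and $1+cy>0$. Then $B+cvv^\top\succ0$, its determinant is $(1+cy)\det B$, and its inverse is $B^{-1}-\frac{c}{1+cy}B^{-1}vv^\top B^{-1}$.*
2. *For $D\succeq0$, the function $f(B)=\log\det(B+D)-\log\det B$ is convex on positive definite matrices.*
3. *For every smooth compactly supported $\varphi$ there is a constant $C_\varphi$, independent of the dimension, such that $\|\varphi(X)-\varphi(X')\|_*\le C_\varphi\|X-X'\|_*$ for all symmetric $X,X'$.*

*Proof.* Part 1 is standard. For part 2, let $X=B^{-1}\succeq X'=(B+D)^{-1}$. The second derivative of $f$ in direction $Y$ is $\operatorname{tr}(XYXY)-\operatorname{tr}(X'YX'Y)$. It is nonnegative, as one sees by replacing one factor $X$ at a time. For part 3, write $\varphi(X)=\int\hat\varphi(t)e^{itX}dt$ and use $\|e^{itX}-e^{itX'}\|_*\le|t|\,\|X-X'\|_*$, which follows from Duhamel's formula. □

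### 3.2 Graphs as vectors

An edge $j$ with weight $w_j$ and signed incidence vector $b_j$ is represented by $v_j=\sqrt{w_j}\,L_G^{+/2}b_j\in\mathbb R^n$. The sum $\sum_jv_jv_j^\top$ is an orthogonal projection, and $|v_j|^2=\ell_G(j)$. Weights $s_jw_j\ge 0$ define an $\eta$-sparsifier exactly when
$$\Big\|\sum_j(s_j-1)v_jv_j^\top\Big\|\le\eta .$$
The outputs of all our procedures are invariant under a common orthogonal transformation of the vectors.

**Lemma 3.2.** *Let $(u_j)$ represent $G$, let $(v_j)_{j\ne e}$ represent $G-e$, and put $T=(I-u_eu_e^\top)^{1/2}$. After an orthogonal transformation of the $v_j$, we have $u_j=Tv_j$ for all $j\ne e$. Moreover,*
$$\|I-T\|_*\le\ell_G(e),\qquad\sum_{j\ne e}\big(|v_j|^2-|u_j|^2\big)\le\ell_G(e).$$

*Proof.* If $|u_e|<1$, put $\tilde v_j=T^{-1}u_j$. If $|u_e|=1$, then $u_e$ is orthogonal to the other $u_j$, and we put $\tilde v_j=u_j$. In both cases $u_j=T\tilde v_j$, and $\sum_{j\neq e}\tilde v_j\tilde v_j^\top$ is a projection.

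The families $(\tilde v_j)$ and $(v_j)$ satisfy the same linear relations. Each Gram matrix is the projection onto the orthogonal complement of these relations, so the two families differ by an orthogonal transformation. Finally, $\|I-T\|_*=1-\sqrt{1-|u_e|^2}\le|u_e|^2$, and the sum in the statement equals $\sum_j\langle v_j,u_e\rangle^2\le|u_e|^2$. □

### 3.3 Shared randomness

We fix an order on the vertex pairs. The seed supplies independent random variables for every pair and every call of a subroutine. Whenever two runs are compared, corresponding calls use the same variables. Primes denote the second run. Vectors of weights or signs are extended by zero to absent indices.

## 4 Algorithm

The basic procedure is a filter with a parameter $\theta\in(0,1]$. Set
$$\tau_{\max}=\frac{\theta}{16},\qquad\tau_{\min}=\tau_{\max}e^{-32/\theta},\qquad\Lambda(\theta)=\frac4{\theta\tau_{\min}}=\frac{64}{\theta^2}e^{32/\theta}.$$
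For each index $j$, the seed gives $U_j$ uniform in $[0,1]$ and an independent threshold $\tau_j$ with density $\theta/(32t)$ on $[\tau_{\min},\tau_{\max}]$.

> **Algorithm 1: Filter**
>
> Input: $\theta$, and vectors $v_j$ and probabilities $p_j\in(0,1]$ for $j\in S$.
>
> Set $B_+=B_-=\theta I$. For each $j\in S$ in order:
>
> 1. If $\max_\pm v_j^\top B_\pm^{-1}v_j>p_j\tau_j$, then *defer* $j$ and set $\xi_j=0$.
> 2. Otherwise *accept* $j$ and set $\xi_j=\mathbf 1[U_j\le p_j]/p_j-1$. If also $U_j\le p_j$, call $j$ *selected*.
> 3. Add $(\theta\pm\xi_j)v_jv_j^\top$ to $B_\pm$.

Sections 4.1 and 4.2 analyze the filter. Section 4.3 builds a sparsifier of linear size from it, and Section 4.4 reduces the size to $O(n/\eta^2)$.

### 4.1 Properties of the filter

The variables $\xi_j$ are martingale differences. Given the past and $\tau_j$, they satisfy $\mathbb E|\xi_j|\le2$ and $\mathbb E\xi_j^2\le1/p_j$.

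**Lemma 4.1.** *At every step, $B_\pm\succ0$ and $\mathbb E B_\pm^{-1}\preceq I/\theta$. Consequently,*
$$\pm\sum_j\xi_jv_jv_j^\top\preceq\theta\Big(I+\sum_jv_jv_j^\top\Big)\quad\text{always},\qquad\Pr[j\text{ is deferred}]\le\Lambda(\theta)\frac{|v_j|^2}{p_j}.$$

*Proof.* Fix a sign, condition on the past and on $\tau_j$, and put $c=\theta\pm\xi_j$ and $y=v_j^\top B_\pm^{-1}v_j$. We claim that for $0\le t\le y$,
$$1+ct\ge\frac12,\qquad\mathbb E\frac c{1+ct}\ge\frac\theta2\,\mathbf 1[t\le p_j\tau_{\max}].\tag{1}$$
If $j$ is deferred, then $c=\theta$ and (1) is clear. If $j$ is accepted, then $t\le p_j\theta/16$, $|c|\le2/p_j$ and $\mathbb Ec^2\le2/p_j$. Hence $|ct|\le1/8$, and
$$\mathbb E\frac c{1+ct}\ge\mathbb Ec-2t\,\mathbb Ec^2\ge\theta-\frac\theta4 .$$

By (1) and Proposition 3.1, $B_\pm$ stays positive definite and $\mathbb EB_\pm^{-1}$ does not increase. Positive definiteness at the end is the first consequence. By Markov's inequality, $j$ is deferred with probability at most $2|v_j|^2/(\theta p_j\tau_{\min})$, which gives the second. □

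### 4.2 Sensitivity analysis

**Lemma 4.2.** *Let vectors $v_j$ be given for $j\in S\cup S'$, and let $v_j'=Tv_j$ with $\|T\|\le1$. Run the filter on $(v_j,p_j)_{j\in S}$ and on $(v'_j,p'_j)_{j\in S'}$. Put $J=\{j\in S\cap S':p_j=p_j'\}$ and*
$$\Delta=\sum_{j\in J}\big(|v_j|^2-|v_j'|^2\big)+\sum_{j\in(S\cup S')\setminus J}|v_j|^2 .$$
*Then*
$$\sum_{j\in J}p_j\Pr[j\text{ is deferred in exactly one run}]\le\Lambda(\theta)\,\Delta .$$

*Proof.* We may assume that $T$ is invertible. Indeed, ties with a threshold have probability zero, so the decisions converge almost surely when $T$ is approximated by invertible contractions. Put $Q=(T^\top T)^{-1}\succeq I$. By a change of basis, the second run makes the same decisions as a run on the vectors $v_j$ started from $B'_\pm=\theta Q$. We use this form of it.

**The potential.** Fix a sign. Put $c_j=\theta\pm\xi_j$ for $j\in S$ and $c_j=0$ otherwise, and define $c_j'$ in the same way. With sums over the indices scanned so far, let
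$$B=\theta I+\sum c_jv_jv_j^\top,\qquad B'=\theta Q+\sum c'_jv_jv_j^\top,\qquad\bar B=\theta Q+\sum\max(c_j,c'_j)v_jv_j^\top .$$
Define $\Psi_\pm=2\log\det\bar B-\log\det B-\log\det B'$.

Consider step $j$, and drop the index. Let $y,y',\bar y$ be the quadratic forms of $B^{-1},B'^{-1},\bar B^{-1}$ at $v$ before the step. Since $\bar B$ dominates $B$ and $B'$, we have $\bar y\le\min(y,y')$. The increment of $\Psi_\pm$ is
$$2\log\big(1+\max(c,c')\bar y\big)-\log(1+cy)-\log(1+c'y').$$
By (1), both $1+c\bar y$ and $1+c'\bar y$ are at least $1/2$, so their logarithms differ by at most $2|c-c'|\bar y$. The increment is therefore at most
$$2|c-c'|\,\bar y-\int_{\bar y}^{y}\frac{c\,dt}{1+ct}-\int_{\bar y}^{y'}\frac{c'\,dt}{1+c't}.\tag{2}$$

**Steps outside $J$.** Both integrals have nonnegative conditional expectation by (1). Given the past, $\mathbb E|c-c'|\le6$. Lemma 4.1 gives $\mathbb E\bar y\le\mathbb Ey\le|v_j|^2/\theta$. Thus $\Psi_++\Psi_-$ increases by at most $24|v_j|^2/\theta$ in expectation.

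**Steps in $J$.** Condition on the past of both runs. Write $[y]=\min(y,p_j\tau_{\max})$, and let
$$g_j=\big|[y_+]-[y'_+]\big|+\big|[y_-]-[y'_-]\big| .$$
By (1), the integrals in (2), summed over both signs, have expectation at least $\theta g_j/2$.

Let $\pi_j$ be the conditional probability that exactly one run defers $j$. This happens when $p_j\tau_j$ lies between $\max_\pm y_\pm$ and $\max_\pm y'_\pm$. Let $z$ be the smaller of these two numbers. The part of this interval below $p_j\tau_{\max}$ has length at most $g_j$, and $p_j\tau_j$ has density $\theta/(32t)$ on its range. Hence
$$\pi_j\le\frac{\theta\,g_j}{32\max(z,p_j\tau_{\min})}.\tag{3}$$
If the runs make the same decision, then $c=c'$. Otherwise $\mathbb E|c-c'|\le2$. Also $\bar y\le z$ for both signs. The first terms of (2) thus contribute at most $8\pi_jz\le\theta g_j/4$ in total. So $\Psi_++\Psi_-$ decreases by at least $\theta g_j/4$ in conditional expectation.

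**The total decrease.** Let $f$ be the function of Proposition 3.1 with $D=\theta(Q-I)$. Initially $\Psi_\pm=f(\theta I)$. At the end we have $\bar B\succeq B'$ and $\bar B\succeq B+D$, so by convexity
$$\Psi_\pm\ge f(B)\ge f(\theta I)-\frac1\theta\sum_{j\in S}c_j\,v_j^\top(I-Q^{-1})v_j .$$
Here $\mathbb Ec_j=\theta$ and $v_j^\top Q^{-1}v_j=|v'_j|^2$. Hence the expected total decrease of each $\Psi_\pm$ is at most $\Delta$.

Combining the three estimates gives
$$\frac\theta4\sum_{j\in J}\mathbb Eg_j\le2\Delta+\frac{24\Delta}\theta\le\frac{26\Delta}\theta .$$
By (3), $p_j\pi_j\le\theta g_j/(32\tau_{\min})$. Therefore $\sum_{j\in J}p_j\,\mathbb E\pi_j\le104\Delta/(32\theta\tau_{\min})\le\Lambda(\theta)\Delta$. □

**Corollary 4.3.** *Run the filter on two arbitrary families, indexed by $S$ and $S'$, with all probabilities equal to $p$. Let $\Gamma,\Gamma'$ be their Gram matrices, padded with zeros. The expected number of indices that the two runs treat differently is at most*
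$$|S\triangle S'|+\Lambda(\theta)\|\Gamma-\Gamma'\|_*/p .$$

*Proof.* The decisions depend only on the Gram matrix, and zero vectors do not affect other indices. So we may use the columns of $\Gamma^{1/2}$ and $\Gamma'^{1/2}$, both indexed by $S\cup S'$.

The matrix $\bar\Gamma=\Gamma+(\Gamma'-\Gamma)_+$ dominates $\Gamma$ and $\Gamma'$. Hence each family is the image of the columns of $\bar\Gamma^{1/2}$ under a contraction. Apply Lemma 4.2 twice, and note that $\operatorname{tr}(\bar\Gamma-\Gamma)+\operatorname{tr}(\bar\Gamma-\Gamma')=\|\Gamma-\Gamma'\|_*$. An index accepted in both runs receives the same $\xi_j$. □

### 4.3 A sparsifier of linear size

For $t\ge0$, set
$$\theta_t=\frac\eta{4(t+1)^2},\qquad K_t=e^{80/\theta_t},\qquad\rho_t=K_t^{-1/2},\qquad r_t=\prod_{i<t}\rho_i .$$
Since $4\Lambda(\theta)\le e^{40/\theta}$, we have $\Lambda(\theta_t)/K_t\le\rho_t/4$. Moreover,
$$K:=\sum_{t\ge0}K_tr_t=\sum_{t\ge0}K_0^{(t+1)^2-t(t+1)(2t+1)/12}=e^{O(1/\eta)} .$$

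> **Algorithm 2: Cascade**
>
> Input: nonzero vectors $(v_j)_{j\in S}$ with $\sum v_jv_j^\top\preceq I$.
>
> Draw $\phi_j$ uniformly from $[0,1)$. Round $\ell_j=|v_j|^2$ up to the nearest number $\hat\ell_j$ of the form $2^{k+\phi_j}$, $k\in\mathbb Z$. Set $R_0=S$. For $t=0,1,\dots$, while $R_t\neq\emptyset$:
>
> 1. Set $s_j=1$ for every $j\in R_t$ with $K_t\hat\ell_j\ge1$.
> 2. Run the filter on the rest of $R_t$, with parameter $\theta_t$ and $p_j=K_t\hat\ell_j$.
> 3. Set $s_j=1+\xi_j$ for the accepted indices, and let $R_{t+1}$ consist of the deferred ones.

The procedure terminates because $K_t\to\infty$.

**Lemma 4.4.** *The output always satisfies $\|\sum_j(s_j-1)v_jv_j^\top\|\le\eta$, and $\mathbb E\|s\|_0\le2Kn$. For two inputs $(v_j)_{j\in S}$ and $(Tv_j)_{j\in S'}$ with $\|T\|\le1$,*
$$\mathbb E\|s-s'\|_0\le5K\Delta,\qquad\text{where}\quad\Delta=\sum_{j\in S\cap S'}(\ell_j-\ell_j')+\sum_{j\in S\triangle S'}\ell_j .$$

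*Proof.* By Lemma 4.1, the error is at most $\sum_t2\theta_t\le\eta$. Given the rounding and the earlier levels, an index is deferred at level $t$ with probability at most $\rho_t/4$. Hence $\Pr[j\in R_t]\le r_t$. An index in $R_t$ receives a nonzero weight at level $t$ with probability at most $2K_t\ell_j$. Since $\sum_j\ell_j\le n$, the size bound follows.

Call $j\in R_t\cup R'_t$ *spoiled at level $t$* if it lies in only one of these sets or if $\hat\ell_j\ne\hat\ell'_j$. Let $d_t$ be the expected sum of $\ell_j$ over these indices. For $j\in S\cap S'$,
$$\Pr[\hat\ell_j\ne\hat\ell'_j]=\min\{1,\log_2(\ell_j/\ell_j')\}\le2(\ell_j-\ell'_j)/\ell_j ,$$
so $d_0\le2\Delta$.

Call an unspoiled index *split at level $t$* if exactly one run defers it there. Lemma 4.2, applied conditionally on the rounding and the earlier levels, gives
$$\mathbb E\sum_{j\text{ split at level }t}p_j\le\Lambda(\theta_t)(d_t+r_t\Delta).\tag{4}$$
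An index spoiled at level $t+1$ either was split at level $t$, or was already spoiled and was deferred by at least one run. Split indices satisfy $\ell_j\le p_j/K_t$. Therefore
$$d_{t+1}\le\frac{\rho_t}4(d_t+r_t\Delta)+\frac{\rho_t}2d_t ,$$
and induction gives $d_t\le2r_t\Delta$.

Suppose that $s_j\ne s'_j$. Then one run gives $j$ a nonzero weight at some level $t$, and $j$ is spoiled or split at that level. A spoiled index receives such a weight with probability at most $2K_t\ell_j$, because the runs share $U_j$ and $\hat\ell'_j\le\hat\ell_j$. A split index receives one with probability $p_j$. By (4),
$$\mathbb E\|s-s'\|_0\le\sum_t\big(4K_t+3\Lambda(\theta_t)\big)r_t\Delta\le5K\Delta .\qquad\square$$

### 4.4 Reaching the optimal size

We now construct a stable partial coloring. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $0<\gamma\le1/20$, set
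$$N=\lceil\Lambda(\gamma)/\gamma^2\rceil,\qquad h=1/N,\qquad b=h/\gamma,\qquad q(t)=t+\chi(t/b)(2b-t).$$
Then $h\le\gamma^2$ and $b\le\gamma$. We have $q(t)=t$ for $t\ge2b$, and $\max(t,b)\le q(t)\le2b$ for $0<t\le2b$.

> **Algorithm 3: Partial coloring**
>
> Input: $\gamma$, and vectors $(v_j)_{j\in S}$ with $\sum v_jv_j^\top\preceq I$.
>
> Set $x=0$ and $C_+=C_-=\gamma I$. Repeat $N$ times:
>
> 1. Compute $M=\sum_jx_jv_jv_j^\top$, $P=I-\chi(M/(22\gamma))$, and
> $$W=\gamma^{-2}I+\gamma^{-1}\big(C_+^{-1}+C_-^{-1}\big)+h^{-1}P^2 .$$
> 2. Run the filter with $\theta=1$ and $p_j=h$ on the vectors $(hW)^{1/2}v_j$ with $x_j=0$. Let $F$ be the set of selected indices.
> 3. Run the filter with $\theta=\gamma$ and $p_j=1/2$ on the vectors $h^{-1/2}Pv_j$, $j\in F$. Set $x_j=\xi_j\in\{-1,0,1\}$ for $j\in F$, and put $D=\sum_{j\in F}\xi_jv_jv_j^\top$.
> 4. Put $\tilde C_\pm=C_\pm\pm D+20\gamma hI$, and replace $C_\pm$ by $q(\tilde C_\pm)$.
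>
> Return $x$.

We first record what one round guarantees. Suppose that $C_\pm\succeq bI$, as is true initially. Then $\|hW\|\le4$. Put $A=\sum_{j\in F}v_jv_j^\top$. Lemma 4.1, applied to step 2, gives
$$W^{1/2}AW^{1/2}\preceq I+2hW\preceq9I .$$
Comparing $W$ with each of its summands yields
$$A\preceq9\gamma^2I,\qquad A\preceq9\gamma C_\pm,\qquad PAP\preceq9hI.\tag{5}$$
Lemma 4.1, applied to step 3, then gives
$$\|PDP\|\le10\gamma h.\tag{6}$$
Since $\pm D\preceq A\preceq C_\pm/2$, we have $\tilde C_\pm\succ0$. Hence $C_\pm\succeq bI$ holds again after step 4.

**Lemma 4.5.** *The output always satisfies $\|\sum_jx_jv_jv_j^\top\|\le220\gamma$.*

*Proof.* Suppose that $\|M\|\le u$ at the start of a round, where $u\ge45\gamma$. Split a unit vector $z$ as $Pz+z_0$, with $z_0=(I-P)z$. The matrix $I-P$ is a function of $M$ with values in $[0,1]$, and it vanishes on eigenvalues of absolute value at least $44\gamma$. Therefore
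$$\pm z^\top Mz\le u-\gamma|z_0|^2 .$$
By (5), (6) and the Cauchy–Schwarz inequality over $j\in F$,
$$|z^\top Dz|\le10\gamma h+18\gamma\sqrt h\,|z_0|+9\gamma^2|z_0|^2\le172\gamma h+\gamma|z_0|^2 .$$
Thus $\|M+D\|\le u+172\gamma h$. Starting from $u=45\gamma$, the $N=1/h$ rounds give the bound $217\gamma$. □

**Lemma 4.6.** *The expected number of $j\in S$ with $x_j\ne-1$ is at most $\frac34|S|+O(n/\gamma^2)$.*

*Proof.* Condition on the state at the start of a round, and fix a sign. Put $X=C_\pm^{-1}$ and $Y=\pm D+20\gamma hI$. Since $Y\succeq-C_\pm/2$,
$$\tilde C_\pm^{-1}\preceq X-XYX+2XYXYX .$$
By (5), $v_j^\top Xv_j\le9\gamma$ for $j\in F$. Each index is selected with probability at most $h$, so $\mathbb EA\preceq hI$. The signs in step 3 are martingale differences, and $X\preceq(\gamma/h)I$. It follows that
$$\mathbb EY=20\gamma hI,\qquad\mathbb E[YXY]\preceq9\gamma\,\mathbb EA+400\gamma^2h^2X\preceq10\gamma hI .$$
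Hence $\mathbb E\operatorname{tr}\tilde C_\pm^{-1}\le\operatorname{tr}C_\pm^{-1}$.

Let $Z_\pm\succeq0$ be the sum of the corrections $q(\tilde C_\pm)-\tilde C_\pm$ made so far. For all $t>0$ we have $1/t-1/q(t)\ge(q(t)-t)/(4b^2)$. So after any number of rounds,
$$\mathbb E\operatorname{tr}C_\pm^{-1}+\frac{\mathbb E\operatorname{tr}Z_\pm}{4b^2}\le\frac n\gamma.\tag{7}$$
We also have $0\prec C_\pm\preceq21\gamma I\pm M+Z_\pm$. Thus at most $\operatorname{tr}(Z_++Z_-)/\gamma$ eigenvalues of $M$ exceed $22\gamma$ in absolute value. Together with (7), this gives
$$\mathbb E\operatorname{tr}P^2\le\frac{8h^2n}{\gamma^4},\qquad\mathbb E\operatorname{tr}W\le\frac{11n}{\gamma^2}.$$

By Lemma 4.1, step 2 defers at most $\Lambda(1)\,\mathbb E\operatorname{tr}W=O(n/\gamma^2)$ indices in expectation, and it selects each accepted index with probability $h$. Step 3 defers at most
$$\frac{2\Lambda(\gamma)}h\,\mathbb E\operatorname{tr}(PAP)\le2\Lambda(\gamma)\,\mathbb E\operatorname{tr}P^2\le\frac{16hn}{\gamma^2}$$
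indices in expectation, by the choice of $h$.

Let $f_i$ be the expected number of $j\in S$ with $x_j=0$ after $i$ rounds. We have shown that $f_{i+1}\le(1-h)f_i+O(hn/\gamma^2)$. Therefore $f_N\le|S|/2+O(n/\gamma^2)$. Since $\mathbb Ex_j=0$, the quantity in the lemma equals $(|S|+f_N)/2$. □

**Lemma 4.7.** *Let $V,V'$ be the matrices whose columns are two input families, padded with zero columns. Then*
$$\mathbb E\|x-x'\|_0\le N^{O(N)}\big(|S\triangle S'|+\|V-V'\|_*\big).$$

*Proof.* Condition on both states at the start of a round, and let
$$d=|S\triangle S'|+\|V-V'\|_*+\|x-x'\|_0+\sum_\pm\|C_\pm-C'_\pm\|_* .$$
We have $M=V\operatorname{diag}(x)V^\top$ and $\|V\|,\|V'\|\le1$, so $\|M-M'\|_*\le2d$. Proposition 3.1 gives $\|P-P'\|_*=O(d/\gamma)$. Since $C_\pm,C'_\pm\succeq bI$, their inverses differ by at most $d/b^2$ in trace norm. Hence $\|W-W'\|_*\le N^{O(1)}d$.

The Gram matrix in step 2 is $hV^\top WV$ with the rows and columns of the colored indices set to zero. Before zeroing, it has norm at most $4$. The two sets of uncolored indices differ in at most $d$ elements. So the two Gram matrices differ by $N^{O(1)}d$ in trace norm, and Corollary 4.3 gives $\mathbb E|F\triangle F'|\le N^{O(1)}d$.

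In step 3 the Gram matrix is $h^{-1}V^\top P^2V$ restricted to $F$. Given $F$ and $F'$, the same argument shows that at most $N^{O(1)}(d+|F\triangle F'|)$ of the new signs differ in expectation. Here we used $\Lambda(\gamma)\le N$. The same bound follows for $\mathbb E\|D-D'\|_*$.

Finally, $q$ is $O(1)$-Lipschitz in trace norm, by Proposition 3.1 applied to $\chi(t)(2-t)$ and rescaling. So one round multiplies $\mathbb Ed$ by at most $N^{O(1)}$, and there are $N$ rounds. □

*Proof of Theorems 1.1 and 1.2.* Let $u_j,v_j,T$ be as in Lemma 3.2, and put $\ell=\ell_G(e)$.

**Linear size.** Run Algorithm 2 with accuracy $\eta/2$. Apply Lemma 4.4 first to $(v_j)_{j\ne e}$ and $(Tv_j)_{j\ne e}$. Then apply it, with the identity as contraction, to the family $(u_j)$ without and with $u_e$. In both comparisons $\Delta\le\ell$. So the weights $s$ for $G-e$ and $s'$ for $G$ satisfy $\mathbb E\|s-s'\|_0\le10K\ell$, and each has expected support at most $2Kn$. This proves Theorem 1.2 with the size bounded in expectation.

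**Optimal size.** Choose $k_0=O(1/\eta)$ with $(3/4)^{k_0}K\le1$. For $k=k_0-1,\dots,0$, run Algorithm 3 on the vectors $\sqrt{s_j/2}\,v_j$ with $s_j\neq0$, using
$$\gamma_k=\frac\eta{1600(k+1)^2},$$
and replace each $s_j$ by $s_j(1+x_j)$.

By Lemma 4.5, these stages add error at most $\sum_k440\gamma_k\le\eta/2$. In particular, $\sum_js_jv_jv_j^\top\preceq2I$ throughout, so every call has a valid input. By Lemma 4.6, the final expected size is at most
$$2n+\sum_{k\ge0}(3/4)^k\,O(n/\gamma_k^2)=O(n/\eta^2).$$

Let $V,V'$ be the input matrices of one stage for $G-e$ and $G$. The matrix $V'-TV$ has at most $\|s-s'\|_0$ nonzero columns, each of length at most $2$. Hence
$$\|V-V'\|_*\le\|I-T\|_*+2\|s-s'\|_0\le\ell+2\|s-s'\|_0 .$$
By Lemma 4.7, stage $k$ multiplies $\ell+\mathbb E\|s-s'\|_0$ by at most $\exp\exp(O(1/\gamma_k))$. The product over all stages is $\exp\exp(O(\eta^{-3}))$.

**From expected size to guaranteed size.** In either construction, let $\mu$ be the bound on the expected size and $\sigma$ the bound on the expected distance. Run independent trials, each with its own cutoff drawn uniformly from $[2\mu,4\mu]$. Return the first sparsifier whose size does not exceed its cutoff. Each trial succeeds with probability at least $1/2$.

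Suppose that the two candidates in some trial are at distance $d$. If both succeed, the outputs are at distance $d$. Exactly one succeeds with probability at most $d/(2\mu)$, and then the final outputs are at distance at most $8\mu$. So each trial reached by both runs contributes at most $5\sigma$ in expectation. The expected number of such trials is at most $2$, and the expected distance is at most $10\sigma$. □

### 4.5 Implementation remarks

We count operations over the reals, including spectral decompositions and uniform random draws. The filter needs $O(n^2)$ operations per index. Level $t$ of the cascade is nonempty with probability at most $mr_t$, so the expected number of levels is $O(\log m)$. The partial colorings take $\exp(O(\eta^{-3}))$ rounds in total. The expected running time is therefore polynomial for fixed $\eta$.

No property of graphs was used beyond their representation by vectors. The same theorems hold for sparsifying any sum of rank-one positive semidefinite matrices, with $\ell_G(e)$ replaced by the leverage score of the deleted term.

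## 5 Lower bounds

We first note that the dependence on leverage in Theorem 1.1 cannot be improved on average. If $e\in H(G,\omega)$, then deleting $e$ must change the output. So every algorithm that outputs subgraphs satisfies
$$\sum_e\mathbb E\operatorname{dist}\big(H(G,\omega),H(G-e,\omega)\big)\ge\mathbb E|H(G,\omega)| .$$
For a sparsifier of a connected graph, the right side is at least $n-1=\sum_e\ell_G(e)$. For a large complete graph it is $\Omega(n/\eta^2)$ [3], which shows that $C(\eta)=\Omega(\eta^{-2})$ is necessary.

*Proof of Theorem 1.3.* Let $d=\lfloor\ln n/(4\epsilon)\rfloor$. We build a random connected graph from a clique on $d$ vertices and $n-d$ outer vertices. Each outer vertex $v$ independently picks a uniform *anchor* $a_v$ in the clique. With probability $1/2$ it is *single* and is joined only to $a_v$. Otherwise it is *full* and is joined to the whole clique.

Let $\mathcal E_v$ be the event that $H$ omits the edge $va_v$ and isolates no outer vertex other than $v$. If $v$ is single and $\mathcal E_v$ holds, then $v$ is the unique isolated outer vertex. These events are disjoint for different $v$, so
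$$\sum_v\Pr[\mathcal E_v,\ v\text{ single}]\le1 .$$

Fix all anchors and the types of the vertices other than $v$. Changing the type of $v$ changes $d-1$ edges, and $\mathcal E_v$ does not depend on whether $H$ contains any of them. Applying joint privacy $d-1$ times, and summing over $v$, gives
$$\sum_v\Pr[\mathcal E_v,\ v\text{ full}]\le e^{d\epsilon}(1+nd\delta)\le n^{1/4}(1+d)=o(n).\tag{8}$$

On the other hand, with probability at least $1/3$ there are at least $n/3$ full vertices and $H$ is connected with at most $M$ edges. Given the input graph and $H$, the anchors of the full vertices are still uniform. On this event, the conditional expected number of full vertices satisfying $\mathcal E_v$ is therefore at least $n/3-M/d$.

If $M\le dn/6$, the left side of (8) is at least $n/18$, a contradiction. Hence $M>dn/6=\Omega(n\log n/\epsilon)$. □

## 6 Open problems

Our bounds leave $C(\eta)$ between $\Omega(\eta^{-2})$ and a double exponential. Can the size per vertex and the sensitivity both be polynomial in $1/\eta$?

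We maintain the sparsifier by recomputing it after every update. Can linear size and constant recourse be combined with polylogarithmic update time? Can the recourse bound be made to hold against an adversary who sees the sparsifier?
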